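\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short proof of the optimality theorem for finite discounted semi-Markov games with incomplete information on one side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short proof of the main results of Chen, Guo and Liao on discounted zero-sum semi-Markov games with incomplete information on one side. As in their work, the sets of types, states and actions are finite, both players observe states and actions, and the type affects only the reward. We show that the value exists, that it satisfies the optimality equation in both its forms, and that both players have recursively constructed optimal policies. The proof takes a fixed point of a monotone map on convex sets of payoff vectors and applies the finite-dimensional bilinear minimax theorem once. It needs neither finite-horizon approximation, nor Kuhn's theorem, nor a dual game. The duality formulas follow afterwards, with a corrected form of the dual optimality equation.

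\medskip\noindent{\bf Key Words.} semi-Markov games, incomplete information, optimality equation, optimal policy, vector payoffs

\medskip\noindent{\bf MSC 2020 Subject Classification.} Primary: 91A27; secondary: 91A15, 91A25, 90C40

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, a type is drawn once and told to Player 1 only, whose actions may then betray it. The discounted theory is usually built in three layers; see Sorin \cite{So} and Mertens, Sorin and Zamir \cite{MSZ}. The value comes from a minimax theorem for mixed strategies of the whole game, together with Kuhn's theorem. A recursive formula for the value then yields an optimal policy for Player 1. A recursive policy for Player 2 comes from the dual game of De Meyer \cite{DM}, which Rosenberg \cite{Ro} extended to stochastic games.

Chen, Guo and Liao \cite{CGL} carried out this programme for semi-Markov games. They obtain the value from finite truncations and Kuhn's theorem. They prove its concavity by mixing policies, and derive the optimality equation with Sion's theorem. For Player 2 they use Fenchel duality and two further applications of Sion's theorem.

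A second line of work describes the uninformed player by vectors with one payoff for each type, an idea that goes back to Blackwell \cite{Bl} and to \cite{AM}. Two papers in this line are closest to ours. Kamble, Loiseau and Walrand \cite{KLW} characterize the guarantees in a discounted repeated game with vector losses as the fixed point of a set operator, in the spirit of Abreu, Pearce and Stacchetti \cite{APS}. They use a contraction on a metric space of Pareto frontiers. Our map $\Phi$ and our policy for Player 2 are versions of theirs with a state variable. Hor\'ak, Bo\v{s}ansk\'y, Kova\v{r}\'ik and Kiekintveld \cite{HBKK} treat one-sided partially observable stochastic games. They first establish the value and its convexity, then study compositions of strategies, and then express the Bellman operator through sets of linear functions; see also Yan et al.\ \cite{Yan}. The exchange of extrema in Lemma \ref{lem:saddle} is of the same kind as theirs.

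The main theorem below is thus that of \cite{CGL}, and the tools have precedents. Our contribution is an order of argument that makes the first and third layers unnecessary. 1) We start from a fixed point of $\Phi$, obtained by intersecting sets. We need no metric on sets, and we do not have to know beforehand what the fixed point means in the game. 2) One bilinear saddle point gives both forms of the optimality equation, and two short estimates show that both players guarantee its solution. The existence of the value is therefore a conclusion, whereas in \cite{CGL,HBKK} it is established separately and comes first. Policies are never mixed, and no continuity or concavity lemma is required. 3) The results on the dual game become consequences. The dual equation printed in \cite[Proposition 5.7]{CGL} needs a correction, which we supply together with a counterexample to the printed form.

Section 2 describes the model. Section 3 states the main theorem and solves the optimality equation. Section 4 treats Player 1. Section 5 treats Player 2, completes the proof, and then turns to the dual games.

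\section{The game model and preliminaries}

{\bf Terminologies and notations.} For a finite set $E$, let $\Prob(E)$ be its probability simplex and $\delta_e$ the point mass at $e$. We write $\Prob(A|K)=\Prob(A)^K$. The scalar product of $\R^K$ is $\langle\cdot,\cdot\rangle$, and $\mathbf 1=(1,\dots,1)$. Vectors are compared coordinatewise.

The only result from game theory that we use is von Neumann's minimax theorem in the following form (see \cite{Si}). \emph{If $X,Y$ are nonempty compact convex subsets of Euclidean spaces and $f$ is bilinear, then there is $(x^*,y^*)\in X\times Y$ with}
\[
\max_{x}f(x,y^*)=\min_y\max_x f(x,y)=\max_x\min_y f(x,y)=\min_y f(x^*,y).
\]

The game $G(p)$ is given by
\[
\{K,\ S,\ A\times B,\ p,\ Q(\cdot,\cdot|i,a,b),\ c(k,i,a,b)\}
\]
and a discount rate $\alpha>0$. The sets $K$ of types, $S$ of states, and $A,B$ of actions are finite and nonempty, and $p\in\Prob(K)$. Each $Q(\cdot,\cdot|i,a,b)$ is a probability law on $(0,\infty)\times S$. After adding a constant to the reward rate, we assume $0\le c\le c^*:=\max c$.

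A type $\kappa$ is drawn from $p$ and told to Player 1 only. At the epoch $T_n$, with $T_0=0$, the state is $X_n$ and the players simultaneously choose actions $A_n,B_n$. The pair $(T_{n+1}-T_n,X_{n+1})$ is then drawn from $Q(\cdot,\cdot|X_n,A_n,B_n)$. As in \cite{CGL}, decisions are based on the histories $h_n=(i_0,a_0,b_0,\dots,i_n)$.

\begin{defn}
A policy $\pi$ for Player 1 specifies $\pi_n^{(k)}(\cdot|h_n)\in\Prob(A)$ for all $k,n,h_n$. A policy $\sigma$ for Player 2 specifies $\sigma_n(\cdot|h_n)\in\Prob(B)$ for all $n,h_n$. The shifted policies $\pi^{iab}$ and $\sigma^{iab}$ act at a history $h$ as $\pi$ and $\sigma$ act at $(i,a,b,h)$.
\end{defn}

From the initial state $i$, Player 1 maximizes and Player 2 minimizes
\begin{equation}\label{eq:V}
V(p,i,\pi,\sigma)=\E_{p,i}^{\pi,\sigma}\sum_{m\ge0}\int_{T_m}^{T_{m+1}}e^{-\alpha t}c(\kappa,X_m,A_m,B_m)\,dt .
\end{equation}
If $\sup_\pi\inf_\sigma V=\inf_\sigma\sup_\pi V$, this number is the value $V^*(p,i)$. A policy is \emph{optimal} in $G(p)$ if it guarantees $V^*(p,i)$ against every opposing policy, for all $i$ at once. Keeping only the terms $m\le n$ in \eqref{eq:V} defines $V_n$, whose value is denoted by $V_n^*$. In particular $V_{-1}^*=0$.

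As usual for semi-Markov models \cite[Chapter 11]{Pu}, we absorb the discount into the kernel:
\[
q(j|i,a,b)=\int_0^\infty e^{-\alpha t}Q(dt,j|i,a,b),\qquad
r_k(i,a,b)=\frac{c(k,i,a,b)}{\alpha}\Big(1-\sum_j q(j|i,a,b)\Big).
\]
Put $M=c^*/\alpha$. Sojourn times are positive and there are finitely many triples $(i,a,b)$, so
\begin{equation}\label{eq:bounds}
\beta:=\max_{i,a,b}\sum_j q(j|i,a,b)<1,\qquad
0\le r_k(i,a,b)\le M\Big(1-\sum_jq(j|i,a,b)\Big).
\end{equation}
Successive conditioning gives $\E e^{-\alpha T_n}\le\beta^n$, so $T_n\to\infty$ almost surely. We need not impose Assumption 2.2 of \cite{CGL}, which holds automatically in this finite model.

Let $g(i,\pi,\sigma)\in[0,M]^K$ have coordinates $g_k=V(\delta_k,i,\pi,\sigma)$. Then $V(p,i,\pi,\sigma)=\langle p,g(i,\pi,\sigma)\rangle$. For $\nu\in\Prob(B)$ and an array $w=(w^{abj})$ of vectors in $\R^K$, indexed by $A\times B\times S$, define the $K\times A$ matrix
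\begin{equation}\label{eq:L}
L_i(\nu,w)_{ka}=\sum_b\nu(b)\Big[r_k(i,a,b)+\sum_jq(j|i,a,b)\,w_k^{abj}\Big].
\end{equation}
This is what type $k$ earns by playing $a$ against $\nu$ when the continuation payoffs are $w$.

\begin{prop}\label{prop:step}
For all $k,i,\pi,\sigma$,
\[
g_k(i,\pi,\sigma)=\sum_a\pi_0^{(k)}(a|i)\,L_i\big(\sigma_0(\cdot|i),\widetilde w\big)_{ka},
\qquad\text{where }\ \widetilde w^{abj}=g(j,\pi^{iab},\sigma^{iab}).
\]
\end{prop}

\begin{proof}
Given $(\kappa,A_0,B_0)=(k,a,b)$, the term $m=0$ of \eqref{eq:V} has mean $r_k(i,a,b)$. Given also $(T_1,X_1)=(t,j)$, the rest of the play is generated from $j$ by $\pi^{iab}$, $\sigma^{iab}$ and $Q$. The sum of the other terms therefore has mean $e^{-\alpha t}\widetilde w_k^{abj}$. Integrate over $(t,j)$ and average over $(a,b)$.
\end{proof}

\section{The value function and the optimality equation}

We need two pieces of notation. Let $p\in\Prob(K)$, $\mu\in\Prob(A|K)$ and $\nu\in\Prob(B)$.
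\begin{itemize}
\item[i)] Put $\bar\mu(a)=\sum_kp_k\mu^{(k)}(a)$. The posterior $\Lambda_{\mu,a}(p)\in\Prob(K)$ has coordinates $p_k\mu^{(k)}(a)/\bar\mu(a)$. If $\bar\mu(a)=0$, we set $\Lambda_{\mu,a}(p)=p$.
\item[ii)] For a bounded function $u$ on $\Prob(K)\times S$, put
\[
T^{\mu,\nu}u(p,i)=\sum_{k,a,b}p_k\mu^{(k)}(a)\nu(b)\Big[r_k(i,a,b)+\sum_jq(j|i,a,b)\,u(\Lambda_{\mu,a}(p),j)\Big],
\]
and define pointwise $\overline Tu=\inf_\nu\sup_\mu T^{\mu,\nu}u$ and $\underline Tu=\sup_\mu\inf_\nu T^{\mu,\nu}u$.
\end{itemize}
These are the operators of \cite{CGL}. The next statement contains Theorems 3.1, 3.4, 4.1 and 5.9 and Corollary 3.8 of that paper.

\begin{thm}\label{thm:main}
In the finite discounted model of Section 2, the following hold.
\begin{itemize}
\item[\rm(a)] The value function exists and satisfies
\[
V^*=\overline TV^*=\underline TV^*.
\]
\item[\rm(b)] For every $p$, both players have optimal policies in $G(p)$, given by Algorithms \ref{alg:1} and \ref{alg:2}.
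\item[\rm(c)] For every $n\ge0$, the value $V_n^*$ exists, $V_n^*=\overline TV_{n-1}^*=\underline TV_{n-1}^*$, and $0\le V^*-V_n^*\le M\beta^{n+1}$.
\end{itemize}
\end{thm}

In this section we construct a solution $v$ of the equation in (a). Sections 4 and 5 show that each player can guarantee $v$.

For a family $Y=(Y_j)_{j\in S}$ of subsets of $\R^K$, let $W(Y)$ be the set of arrays $w$ with $w^{abj}\in Y_j$ for all $a,b,j$. Say that $(\nu,w)$ \emph{secures} the vector $y$ at $i$ if
\[
L_i(\nu,w)_{ka}\le y_k\qquad\text{for all }k\in K,\ a\in A.
\]
Define
\begin{align*}
C_i(Y)&=\{L_i(\nu,w):\ \nu\in\Prob(B),\ w\in W(Y)\},\\
\Phi_i(Y)&=\{y\in[0,M]^K:\ \text{some }(\nu,w)\in\Prob(B)\times W(Y)\text{ secures $y$ at $i$}\}.
\end{align*}

\begin{lem}\label{lem:fix}
There is a family $Z$ of nonempty compact convex sets with $Z_i=\Phi_i(Z)$ for all $i$. Each $C_i(Z)$ is a compact convex subset of $[0,M]^{K\times A}$.
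\end{lem}

\begin{proof}
Let $\mathcal Z$ be the class of families of compact convex subsets of $[0,M]^K$ that all contain $M\mathbf 1$. Inclusions and intersections of families are taken componentwise.

Let $Y\in\mathcal Z$. For fixed $b$, the matrix $L_i(\delta_b,w)$ is an affine function of the block $(w^{abj})_{a,j}$. As $w$ runs through $W(Y)$, it therefore runs through a compact convex set $C_{ib}$, which lies in $[0,M]^{K\times A}$ by \eqref{eq:bounds}. Now $L_i(\nu,w)=\sum_b\nu(b)L_i(\delta_b,w)$, and the blocks vary independently. Hence $C_i(Y)$ is the convex hull of $\bigcup_bC_{ib}$, and it is compact. The set $\Phi_i(Y)$ contains $M\mathbf 1$ and is a projection of the compact convex set
\[
\{(y,N)\in[0,M]^K\times C_i(Y):\ N_{ka}\le y_k\text{ for all }k,a\}.
\]
Thus $\Phi=(\Phi_i)$ maps $\mathcal Z$ into itself, and it clearly preserves inclusion.

We finish with the Knaster--Tarski argument \cite{Ta}. Let $Z\in\mathcal Z$ be the intersection of all $Y\in\mathcal Z$ with $\Phi(Y)\subseteq Y$; the family of full cubes is one such $Y$. For each of them $\Phi(Z)\subseteq\Phi(Y)\subseteq Y$, so $\Phi(Z)\subseteq Z$. Applying $\Phi$ shows that $\Phi(Z)$ is itself such a $Y$. Hence $Z\subseteq\Phi(Z)$.
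\end{proof}

Fix this family $Z$ and put
\begin{equation}\label{eq:v}
v(p,i)=\min_{y\in Z_i}\langle p,y\rangle .
\end{equation}
To relate $\Phi$ to the operators $T^{\mu,\nu}$, let
\[
F_{p,i}(\mu,\nu,w)=\sum_{k,a}p_k\mu^{(k)}(a)L_i(\nu,w)_{ka}.
\]
Write $p^a=\Lambda_{\mu,a}(p)$. Since $p_k\mu^{(k)}(a)=\bar\mu(a)p^a_k$, every array $w$ satisfies
\begin{equation}\label{eq:key}
F_{p,i}(\mu,\nu,w)=T^{\mu,\nu}v(p,i)+\sum_{a,b,j}\bar\mu(a)\nu(b)q(j|i,a,b)\big[\langle p^a,w^{abj}\rangle-v(p^a,j)\big].
\end{equation}
The weights in the last sum are nonnegative and add up to at most $\beta$.

\begin{lem}\label{lem:saddle}
For each $(p,i)$ there are $\mu^*\in\Prob(A|K)$ and $\nu^*\in\Prob(B)$ such that
\begin{equation}\label{eq:saddle}
T^{\mu,\nu^*}v(p,i)\le v(p,i)\le T^{\mu^*,\nu}v(p,i)\qquad\text{for all }\mu,\nu.
\end{equation}
Consequently $v=\overline Tv=\underline Tv$.
\end{lem}

\begin{proof}
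Let $w$ range over $W(Z)$. The least vector secured by $(\nu,w)$ at $i$ is $(\max_aL_i(\nu,w)_{ka})_k$, and it lies in $[0,M]^K$. So $Z_i=\Phi_i(Z)$ gives
\[
v(p,i)=\min_{\nu,w}\sum_kp_k\max_aL_i(\nu,w)_{ka}=\min_{\nu,w}\max_\mu F_{p,i}(\mu,\nu,w).
\]
The function $F_{p,i}$ is bilinear in $\mu$ and the matrix $L_i(\nu,w)$, and this matrix ranges over the compact convex set $C_i(Z)$. The minimax theorem provides $\mu^*$ and $(\nu^*,w^*)$ with
\[
F_{p,i}(\mu,\nu^*,w^*)\le v(p,i)\le F_{p,i}(\mu^*,\nu,w)\qquad\text{for all }\mu,\nu,w.
\]
Each bracket in \eqref{eq:key} has minimum $0$ over its own variable $w^{abj}\in Z_j$. Hence $\min_wF_{p,i}(\mu,\nu,w)=T^{\mu,\nu}v(p,i)$, and \eqref{eq:saddle} follows. It gives $\overline Tv\le v\le\underline Tv$, while $\underline Tv\le\overline Tv$ always holds.
\end{proof}

\section{The optimal policy for Player 1}

Player 1 guarantees $v$ by updating the posterior and using Lemma \ref{lem:saddle} at each epoch. The verification is the usual contraction estimate for discounted games \cite{Sh}.

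\begin{thm}\label{thm:P1}
For each $p$ there is a policy $\pi[p]$ such that $V(p,i,\pi[p],\sigma)\ge v(p,i)$ for all $i$ and $\sigma$.
\end{thm}

\begin{proof}
For each $(p,i)$ fix any maximizer $\mu[p,i]$ of $\inf_\nu T^{\mu,\nu}v(p,i)$. By Lemma \ref{lem:saddle}, one exists and the maximum is $v(p,i)$. Define $\pi[p]$ along each history by
\begin{equation}\label{eq:pi}
p^{(0)}=p,\qquad \pi[p]_n(\cdot|h_n)=\mu[p^{(n)},i_n],\qquad p^{(n+1)}=\Lambda_{\mu[p^{(n)},i_n],a_n}(p^{(n)}).
\end{equation}
Let
\[
\varepsilon=\sup_{p,i,\sigma}\big(v(p,i)-V(p,i,\pi[p],\sigma)\big)^+\le M .
\]
Fix $p,i,\sigma$, and put $\mu=\mu[p,i]$, $\nu=\sigma_0(\cdot|i)$ and $p^a=\Lambda_{\mu,a}(p)$. By construction $\pi[p]^{iab}=\pi[p^a]$. So the array $\widetilde w$ of Proposition \ref{prop:step} satisfies
\[
\langle p^a,\widetilde w^{abj}\rangle=V(p^a,j,\pi[p^a],\sigma^{iab})\ge v(p^a,j)-\varepsilon .
\]
That proposition and \eqref{eq:key} now give
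\[
V(p,i,\pi[p],\sigma)=F_{p,i}(\mu,\nu,\widetilde w)\ge T^{\mu,\nu}v(p,i)-\beta\varepsilon\ge v(p,i)-\beta\varepsilon .
\]
Hence $\varepsilon\le\beta\varepsilon$, and $\varepsilon=0$.
\end{proof}

We shall see that $v=V^*$, so this is the policy of \cite[Algorithm 1]{CGL}.

\begin{algo}[optimal policy for Player 1]\label{alg:1}
\emph{Input:} the game, the function $v$ and the type $k$.
\begin{enumerate}
\item Set $p^{(0)}=p$.
\item At epoch $n$, draw $a_n$ from $\mu[p^{(n)},i_n]^{(k)}$ and compute $p^{(n+1)}$ by \eqref{eq:pi}.
\end{enumerate}
\end{algo}

\section{The optimal policy for Player 2 and the dual games}

Player 2 keeps a vector of upper bounds, one for each type, and secures it at every epoch.

\begin{lem}\label{lem:verify}
Let $\sigma$ be a policy and $y(\cdot)$ a bounded map from histories to $\R^K$. Suppose that, for every $h_n$, the pair $\big(\sigma_n(\cdot|h_n),(y(h_n,a,b,j))_{a,b,j}\big)$ secures $y(h_n)$ at $i_n$. Then $g(i,\pi,\sigma)\le y(i)$ for all $i$ and $\pi$.
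\end{lem}

\begin{proof}
Let $R$ bound all $|y_k(h)|$. Let $\varepsilon\le M+R$ be the supremum of $(g_k(i,\pi,\sigma)-y_k(i))^+$ over all $k,i,\pi$ and all pairs $(\sigma,y)$ that satisfy the hypothesis with this bound. If $(\sigma,y)$ is such a pair, so is $(\sigma^{iab},y(i,a,b,\cdot))$. Hence the array of Proposition \ref{prop:step} satisfies $\widetilde w_k^{abj}\le y_k(i,a,b,j)+\varepsilon$. By \eqref{eq:L} and the hypothesis at $h_0=i$,
\[
g_k(i,\pi,\sigma)\le\max_aL_i\big(\sigma_0(\cdot|i),\widetilde w\big)_{ka}\le y_k(i)+\beta\varepsilon .
\]
Again $\varepsilon\le\beta\varepsilon$, and $\varepsilon=0$.
\end{proof}

\begin{thm}\label{thm:P2}
For any choice of vectors $y(i)\in Z_i$, $i\in S$, there is a policy $\sigma^*$ such that $g(i,\pi,\sigma^*)\le y(i)$ for all $i$ and $\pi$.
\end{thm}

\begin{proof}
Proceed by induction on the length of the history. Given $y(h_n)\in Z_{i_n}=\Phi_{i_n}(Z)$, choose $(\nu,w)\in\Prob(B)\times W(Z)$ securing it at $i_n$. Set $\sigma_n^*(\cdot|h_n)=\nu$ and $y(h_n,a,b,j)=w^{abj}\in Z_j$. Lemma \ref{lem:verify} applies.
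\end{proof}

\begin{algo}[optimal policy for Player 2]\label{alg:2}
\emph{Input:} the game and the sets $Z_i$.
\begin{enumerate}
\item Choose $y^{(0)}\in Z_{i_0}$ minimizing $\langle p,y\rangle$.
\item At epoch $n$, choose $(\nu,w)\in\Prob(B)\times W(Z)$ securing $y^{(n)}$ at $i_n$, and draw $b_n$ from $\nu$. After the jump, set $y^{(n+1)}=w^{a_nb_ni_{n+1}}$.
\end{enumerate}
\end{algo}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Fix $p$ and apply Theorem \ref{thm:P2} to vectors $y(i)\in Z_i$ with $\langle p,y(i)\rangle=v(p,i)$. Together with Theorem \ref{thm:P1}, it gives
\[
V(p,i,\pi,\sigma^*)\le v(p,i)\le V(p,i,\pi[p],\sigma)\qquad\text{for all }i,\pi,\sigma .
\]
So the value exists and equals $v$, and both policies are optimal. With Lemma \ref{lem:saddle}, this proves (a) and (b).

For (c), apply (a) to the game with states $S\times\{-1,0,\dots,n\}$ in which the second coordinate drops by one at each jump until it reaches $-1$, where the reward rate is $0$. This counter is deterministic, so the game started from $(i,m)$ is $G(p)$ with payoff $V_m$. Hence $V_m^*$ exists, and the optimality equation at $(i,n)$ is the stated recursion. Finally, $0\le V-V_n\le M\,\E e^{-\alpha T_{n+1}}\le M\beta^{n+1}$ for all policies.
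\end{proof}

The main theorem is proved. Formula \eqref{eq:v} also shows that $V^*(\cdot,i)$ is concave and Lipschitz. It remains to recover the results of \cite{CGL} on dual games.

Let $z\in\R^K$. In the dual game $G^\#(z)$, Player 1 chooses a policy $\pi$ and also the law $\rho_i\in\Prob(K)$ of the type, as a function of the initial state $i$. The payoff is $\langle\rho_i,\,g(i,\pi,\sigma)-z/\alpha\rangle$. Put $\mathbb B=[0,c^*]^K$. The next result contains Theorem 5.5, Corollary 5.6 and Theorem 5.8 of \cite{CGL}.

\begin{cor}\label{cor:dual}
The game $G^\#(z)$ has a value $U^*(z,i)$, both players have optimal policies, and
\begin{align}
U^*(z,i)&=\max_{p\in\Prob(K)}\big\{V^*(p,i)-\langle p,z\rangle/\alpha\big\}=\min_{y\in Z_i}\max_k\,(y_k-z_k/\alpha),\label{eq:U}\\
V^*(p,i)&=\min_{z\in\mathbb B}\big\{U^*(z,i)+\langle p,z\rangle/\alpha\big\}.\label{eq:inv}
\end{align}
\end{cor}

\begin{proof}
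The two extrema in \eqref{eq:U} agree by the minimax theorem for the scalar product on $\Prob(K)\times(Z_i-z/\alpha)$. Player 1 guarantees the first by taking a maximizer as $\rho_i$ and following $\pi[\rho_i]$. Player 2 guarantees the second by Theorem \ref{thm:P2}.

By \eqref{eq:U}, each term on the right of \eqref{eq:inv} is at least $V^*(p,i)$. For equality take $z=\alpha y$, where $y$ attains the minimum in \eqref{eq:v}. Then $z\in\mathbb B$ and $U^*(z,i)\le0$.
\end{proof}

In particular, the input of Algorithm \ref{alg:2} can be read off from the value:
\[
Z_i=\{y\in[0,M]^K:\ \langle p,y\rangle\ge V^*(p,i)\text{ for all }p\in\Prob(K)\}.
\]
One inclusion is \eqref{eq:v}. If $y$ belongs to the right side, then \eqref{eq:U} with $z=\alpha y$ gives $y'\in Z_i$ with $y'\le y$, and a pair securing $y'$ also secures $y$.

To state the dual optimality equation, put $\eta(z,i)=z/\alpha+U^*(z,i)\mathbf 1$. For $\xi=(\xi^{aj})\in\mathbb B^{A\times S}$, let $w(\xi)^{abj}=\eta(\xi^{aj},j)$.

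\begin{prop}\label{prop:dualOE}
For all $z\in\R^K$ and $i\in S$,
\begin{equation}\label{eq:dualOE}
U^*(z,i)=\min_{\nu\in\Prob(B),\ \xi\in\mathbb B^{A\times S}}\ \max_{k,a}\big\{L_i(\nu,w(\xi))_{ka}-z_k/\alpha\big\}.
\end{equation}
Let Player 2 choose at epoch $n$ a minimizing pair $(\nu,\xi)$ for $(z^{(n)},i_n)$, play $\nu$, and set $z^{(n+1)}=\xi^{a_ni_{n+1}}$. This policy is optimal in $G^\#(z)$ if $z^{(0)}=z$. It is optimal in $G(p)$ if $z^{(0)}$ attains the minimum in \eqref{eq:inv} at $(p,i_0)$.
\end{prop}

\begin{proof}
Let $p$ attain the maximum in \eqref{eq:U}, and let $\mu=\mu[p,i]$. For any $(\nu,\xi)$, the brackets in \eqref{eq:key} are nonnegative at $w(\xi)$, by \eqref{eq:U}. Averaging with the weights $p_k\mu^{(k)}(a)$ shows that the maximum in \eqref{eq:dualOE} is at least
\[
F_{p,i}(\mu,\nu,w(\xi))-\langle p,z\rangle/\alpha\ge V^*(p,i)-\langle p,z\rangle/\alpha=U^*(z,i).
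\]

Conversely, let $y$ attain the minimum in \eqref{eq:U}, and let $(\nu,w)\in\Prob(B)\times W(Z)$ secure it at $i$. Let $\xi^{aj}/\alpha\in Z_j$ be the average of $w^{abj}$ over $b$ with weights proportional to $\nu(b)q(j|i,a,b)$. If all these weights vanish, take any point of $Z_j$. Replacing $w^{abj}$ by $\xi^{aj}/\alpha$ does not change $L_i(\nu,w)$, and $U^*(\xi^{aj},j)\le0$ by \eqref{eq:U}. Therefore
\[
L_i(\nu,w(\xi))_{ka}\le y_k\le z_k/\alpha+U^*(z,i)\qquad\text{for all }k,a,
\]
which proves \eqref{eq:dualOE}.

A minimizing pair thus secures $\eta(z,i)$ at $i$. Lemma \ref{lem:verify}, with the bounded map $y(h_n)=\eta(z^{(n)},i_n)$, shows that the stated policy keeps $g$ below $\eta(z^{(0)},i_0)$. Taking the scalar product with $\rho_{i_0}$ or with $p$ gives the two optimality claims.
\end{proof}

\begin{rem}
Proposition 5.7 of \cite{CGL} is \eqref{eq:dualOE} with $\xi^{aj}$ required to be independent of $a$. (Its maximum over $(p,\mu)$ equals our maximum over $(k,a)$ by linearity.) With this restriction the equation can fail.

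Take one state, $K=A=B=\{1,2\}$, $\alpha=1$, and all sojourn times equal to $\log3$. Let $c=1$ if $k=a=b$, and $c=0$ otherwise. Epoch $0$, epoch $1$ and the rest of the game have weights $\frac23$, $\frac29$ and $\frac19$. Let Player 2 choose $b_1\ne a_0$ and play uniformly at all other epochs. Type $k$ then earns at most $\frac13+\frac1{18}$ if $a_0=k$, and at most $\frac29+\frac1{18}$ otherwise. Hence $U^*(0)\le\frac7{18}$.

For $p=(\frac12,\frac12)$, uniform play by both types gives $V^*(p)\ge\frac14$. If $\xi$ does not depend on $a$, the entries $(k,a)=(1,1)$ and $(2,2)$ in \eqref{eq:dualOE} at $z=0$ have average
\[
\tfrac13+\tfrac13\langle p,\eta(\xi)\rangle\ge\tfrac13+\tfrac13V^*(p)\ge\tfrac5{12}>\tfrac7{18}.
\]
So the update of Player 2 must be allowed to depend on the action of Player 1. Proposition \ref{prop:dualOE} gives the corresponding repair of \cite[Algorithm 2]{CGL}.
\end{rem}

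\end{document}
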